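# Collision Avoidance Is Almost Free at Low Density in Multi-Robot Temporal Logic Optimal Control Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract—** Scalable Linear Temporal Logic (LTL) planners often ignore collisions between robots or test them only at waypoints, so their cost guarantees do not cover the executed motion. We show that, at low density, collisions can be removed afterwards at almost no cost, for any number $N$ of robots. Consider holonomic balls of diameter $\rho$ in $\mathbb R^d$, $d\ge2$, and a piecewise linear prefix-suffix plan that tolerates position errors of size $\delta$. Suppose that the robots start at least $R$ apart and that no ball of radius $\delta$ ever contains more than $(\delta/R)^d$ of them. If $\rho\le c\,\epsilon^{2d/(d-1)}R$, the plan can be made collision-free in continuous time while still satisfying the task and avoiding the obstacles. Its prefix and suffix each grow by at most $\epsilon$ times their combined length, simultaneously in joint Euclidean length, total distance and makespan. The constant $c$ depends only on $d$. For fixed $\epsilon$, the density condition is tight up to a constant factor. If instead all waypoints are $R$-separated, the same bound on $\rho$ gives a nearby collision-free motion through the same waypoints, with joint Euclidean cost within a factor $\sqrt{1+\epsilon^2}$. Both constructions take expected time polynomial in $N$, $1/\epsilon$, the number of waypoints and the path lengths measured in units of $R$. In contrast, stopping and resuming robots on their planned paths can lose a factor of order $(\rho/R)\sqrt{\log N}$.

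## I. Introduction

Multi-robot motion planning asks for trajectories that accomplish a task while keeping the robots away from obstacles and from each other. Linear Temporal Logic (LTL) [1] describes tasks such as surveillance and repeated rendezvous. Optimal plans for these tasks can be computed over discrete abstractions of robot motion [2], [3]. The TL-RRT\* algorithm of Luo, Kantaros and Zavlanos [4] works directly in the continuous workspace. It measures a plan by its Euclidean length in the joint space of the team, and it has been demonstrated with 56 robots.

In [4], the robots are required to be a distance $R$ apart only at the waypoints. Safety between waypoints is left to the execution phase, for instance to policies that stop and resume robots [5], [6]. This leaves a basic question open. Does an optimal plan remain nearly optimal, and does it still satisfy the task, once the robots have to avoid each other?

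A positive answer that holds uniformly in the number $N$ of robots is not obvious. Between two well separated waypoints, all robots may pass through one point at the same instant. Resolving conflicts one at a time lets detours accumulate. Moving the robots one after another can increase the joint Euclidean length by a factor $\sqrt N$ and can violate the task.

One can instead impose collision avoidance during planning, but already the feasibility problem for many discs is NP-hard [7]. Near-optimal guarantees are known for searches in products of roadmaps [8], [9], which have size exponential in $N$, and for a fixed number of robots [10]. For arbitrarily many labeled robots under separation assumptions, Demaine et al. [11] approximate the makespan within a constant factor in the absence of obstacles. Agarwal et al. [12] do the same for the total distance among obstacles. Both results concern point-to-point motion.

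The joint Euclidean length also has a counterpart in fluid dynamics. Shnirelman [13] bounded the length of an incompressible flow between two fluid configurations in terms of their $L^2$ distance. Schiffer and Zizza [14] obtained a linear bound, with a dimensional constant, for $d\ge3$. We know of no earlier $(1+\epsilon)$ guarantee for the joint Euclidean length of a collision-free team that is uniform in $N$, even without obstacles or temporal constraints.

This paper makes three contributions, all for holonomic ball-shaped robots.

1. We prove that any robust plan with a separated start and a low local density can be made collision-free within a factor $1+\epsilon$ in length (Theorem V.3). The admissible volume fraction depends only on $\epsilon$ and $d$. It does not depend on the team size, the task, the obstacles or the length of the plan. In particular, if the total volume of the robots is small compared with the volume of a ball whose radius is the robustness margin, optimal synthesis reduces to synthesis for non-interacting points (Corollary V.4).
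2. We prove that separation at the waypoints suffices for any team size, when the robots are small compared with that separation. No density assumption is needed between waypoints (Theorem V.1 and Corollary V.2).
3. We prove that stop-and-resume policies cannot give this guarantee, even on instances where they succeed (Proposition VI.1).

The proofs combine several known ideas. Spreading each particle over a small neighborhood is the starting point of [13]. Fixing random choices from coarse to fine scales follows the packet routing argument of Leighton, Maggs and Rao [15], and each scale is rounded with a theorem of Harris and Srinivasan [16]. The last step is a form of prioritized planning [17]. The main new difficulty is that speeds can differ arbitrarily between robots and over time, so a slow robot may have to dodge many fast ones. We give each robot a clock that runs as fast as the traffic around it, and we show that the team can afford these clocks. One of the two clock constructions uses the iteration of Rubio de Francia [18].

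Sections II and III give the preliminaries and the problem. Section IV describes the algorithm, Section V states its guarantees, and Section VI gives lower bounds. The remaining proofs are in the appendices.

## II. Preliminaries

Fix $d\ge2$ and set
$$\gamma=\frac{2d}{d-1}.$$
The letters $c,C$ denote positive constants that depend only on $d$ and may change between occurrences. The Euclidean norm on $\mathbb R^d$ is $|\cdot|$. For a tuple $\mathbf x=(x_1,\dots,x_N)$ of vectors or numbers, $\|\mathbf x\|_p$ is the $\ell_p$ norm of $(|x_1|,\dots,|x_N|)$.

A *path* is a continuous, piecewise linear map from an interval to $(\mathbb R^d)^N$. Inequalities between derivatives hold away from the breakpoints. The $p$-length of a path is
$$J_p(\mathbf x)=\int\|\dot{\mathbf x}(t)\|_p\,dt .$$
Thus $J_1$ is the total distance, $J_2$ is the joint Euclidean length, and $J_\infty$ is the makespan under a unit speed limit.

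We use two published results. The first is the Hardy–Littlewood maximal theorem [19, Ch. I]: the maximal operator is bounded on $L^q(\mathbb R^d)$, with a bound depending only on $d$ for $4/3\le q\le\infty$. The second is the following.

**Theorem II.1** ([16], Eq. (4) and Theorem 4.7 of the arXiv version). *Let $U_h$ be finitely many independent random variables with finite ranges. For $\alpha$ in a finite set, let $g_{\alpha,h}$ be functions with values in $[0,1]$. Let $D\ge4$ and $M\ge\log D$, and suppose that*
$$\sum_\alpha g_{\alpha,h}(\xi)\le D\quad\text{for all }h,\xi,\qquad \sum_h\mathbb E\,g_{\alpha,h}(U_h)\le M\quad\text{for all }\alpha .$$
*Then there are values $\xi_h$ such that $\sum_hg_{\alpha,h}(\xi_h)\le M+C_0\sqrt{M\log D}$ for every $\alpha$, where $C_0$ is an absolute constant. They can be found in expected polynomial time.*

## III. Problem Formulation

The centers of $N$ holonomic robots move in a free space $\mathcal W_{\rm free}\subset\mathbb R^d$, starting from $\mathbf x^0$. The task $\phi$ is an LTL formula without the next operator. Its atomic propositions state that a given robot is in a given region.

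**Definition III.1 (Plan).** A *plan* is a path $\mathbf x$ on $[0,2]$ with $\mathbf x(0)=\mathbf x^0$ and $\mathbf x(1)=\mathbf x(2)$. Its prefix $\mathbf x^{\rm pre}=\mathbf x|_{[0,1]}$ is executed once, and its suffix $\mathbf x^{\rm suf}=\mathbf x|_{[1,2]}$ is repeated forever. The plan is *feasible* if this execution stays in $\mathcal W_{\rm free}^N$ and satisfies $\phi$.

As in [4], the cost of a plan is
$$J(\mathbf x)=wJ_2(\mathbf x^{\rm pre})+(1-w)J_2(\mathbf x^{\rm suf}),\qquad w\in[0,1].$$

**Definition III.2 (Robustness).** A plan $\mathbf z$ *$\delta$-shadows* a plan $\mathbf x$ if there is a continuous nondecreasing map $\theta:[0,2]\to[0,2]$, fixing $0$, $1$ and $2$, such that $\|\mathbf z(t)-\mathbf x(\theta(t))\|_\infty\le\delta$ for all $t$. A plan is *$\delta$-robust* if every plan that $\delta$-shadows it is feasible.

The usual way to obtain a robust plan is to inflate the obstacles and to shrink the region of each literal of $\phi$, written in negation normal form [20].

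**Definition III.3 (Separation and sparsity).** A configuration is *$\rho$-separated* if $|x_i-x_j|\ge\rho$ for all $i\ne j$. A path is $\rho$-separated if this holds at all times. A path is *$(\delta,R)$-sparse* if, at all times, every closed ball of radius $\delta$ contains at most $(\delta/R)^d$ robots.

A $\rho$-separated path is collision-free for balls of diameter $\rho$. Sparsity is much weaker, since it allows $(\delta/R)^d$ robots to occupy the same point.

**Problem 1.** *Given a $\delta$-robust plan $\mathbf x$ that may contain collisions, find a $\rho$-separated plan that $\delta$-shadows $\mathbf x$ and has nearly the same cost.*

## IV. Synthesis of Collision-Free Plans

The algorithm modifies a reference path $\mathbf x$ on $[0,T]$ in three phases. The parameter $\kappa\le1/4$ is a small multiple of $\epsilon$.

> **Algorithm 1**
> 1. Assign a clock $s_i$ to each robot.
> 2. Add offsets at dyadic scales, from coarse to fine, so that each robot meets few others per unit of its clock.
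> 3. Process the robots in order, adding small corrections that avoid all earlier robots.

### A. Construction of Clocks

A *clock* for robot $i$ is a continuous, nondecreasing, piecewise linear function $s_i$ with $s_i(0)=0$ and $|\dot x_i|\le\dot s_i$. For an integer $n\ge0$, the *step* $(i,n)$ is the half-open interval
$$\{t\in[0,T):n\le s_i(t)<n+1\},$$
provided it is nonempty. A robot whose clock is identically zero has one step.

Phases 2 and 3 change the velocity of robot $i$ by at most $C\kappa\dot s_i$. A faster clock therefore gives more freedom to dodge, at a higher cost. The clocks are specified in Appendices B and C.

### B. Spreading the Robots

A *hat of level $m\ge0$* is a function
$$h_{m,k}(s)=\max\{0,\,1-|2^{-m}s-k|\},\qquad k\in\mathbb Z .$$
Each robot $i$ has its own finite set $H_i$ of hats. Each of these hats $h$ has an amplitude $a_h>0$ and a random vector $U_h$, uniform on $\mathbb Z^d\cap[-a_h,a_h]^d$. All these vectors are independent. Define
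$$y_i(t)=x_i(t)+o_i(s_i(t)),\qquad o_i(s)=\sum_{h\in H_i}h(s)U_h. \tag{1}$$
We require two properties.

- **(H1)** Every hat of level $m$ has amplitude at least $\kappa2^{3m/4}$.
- **(H2)** If $(i,n)$ is a step and a hat of level $m\ge1$ in $H_i$ is positive at $n$, then some hat of level $m-1$ in $H_i$ is at least $1/2$ at $n$.

The *position* of the step $(i,n)$ is the value of $y_i$ at its left endpoint. A *cell* is an integer translate of $[0,1)^d$.

We count the steps of a chosen set of robots in finitely many *bins*, each of which belongs to one cell. A fixed rule takes a step and the cell containing its position, and assigns the step to a bin of that cell. The *load* of a bin is the number of steps assigned to it.

**Lemma IV.1.** *Assume (H1) and (H2). If every bin has expected load at most $\mu$, then the vectors $U_h$ can be chosen so that every load is at most $C(\mu+\kappa^{-d})$.*

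This bound does not depend on the numbers of robots, bins or levels.

### C. Separating the Robots

Steps of distinct robots $i,j$ *meet* if they contain a common time $t$ with $|y_i(t)-y_j(t)|\le1$.

**Lemma IV.2.** *Suppose that $|\dot y_i|\le2\dot s_i$ for all $i$. Suppose also that the robots are ordered so that each step meets at most $\Delta\ge1$ steps of earlier robots. Then there are functions $u_i$, linear between consecutive integers and satisfying $|u_i|\le\kappa$, such that*
$$z_i(t)=y_i(t)+u_i(s_i(t))$$
*defines a $c(\kappa^d/\Delta)^{1/(d-1)}$-separated path. Moreover, $u_i(n)=0$ unless $(i,n-1)$ or $(i,n)$ is a step that meets a step of an earlier robot.*

Both lemmas are proved in Appendix A. We will have $\Delta=C\kappa^{-d}$, which gives separation $c\kappa^\gamma$. Note that under the speed bound of Lemma IV.2, the positions of two steps that meet are within distance $5$.

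## V. Correctness and Optimality

Throughout this section, $\epsilon\in(0,1]$ and $N$ is arbitrary.

### A. Plans with Separated Waypoints

**Theorem V.1 (Fixed endpoints).** *Let $\mathbf x$ be a path on $[0,1]$ with $R$-separated endpoints and $|\dot x_i|\le v_i$. There is a $c\epsilon^\gamma R$-separated path $\mathbf z$ with the same endpoints such that, for all $t$ and all $p\in[2,\infty]$,*
$$\|\mathbf z(t)-\mathbf x(t)\|_\infty\le\epsilon\min\{\|\mathbf v\|_\infty,RN^{1/d}\},\qquad \|\dot{\mathbf z}(t)-\dot{\mathbf x}(t)\|_p\le\epsilon\|\mathbf v\|_p .$$

The proof is in Appendix B. The clocks run at constant rates, chosen to dominate both the speeds $v_i$ and their own local averages. The offsets taper to zero at both ends.

**Corollary V.2 (Separation at waypoints suffices).** *Let a plan $\mathbf x$ consist of straight segments between $R$-separated waypoints, and suppose that no robot travels more than $\eta$ on one segment. Put $\delta=\epsilon\min\{\eta,RN^{1/d}\}$. There is a $c\epsilon^\gamma R$-separated plan $\mathbf z$ that visits the same waypoints, $\delta$-shadows $\mathbf x$, and satisfies*
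$$J(\mathbf z)\le\sqrt{1+\epsilon^2}\;J(\mathbf x).$$
*If $\mathbf x$ is $\delta$-robust, then $\mathbf z$ is feasible.*

*Proof.* Parametrize each segment linearly on $[0,1]$ and apply Theorem V.1 with $v_i=|\dot x_i|$. Since $\dot{\mathbf x}$ is constant and $\dot{\mathbf z}-\dot{\mathbf x}$ has integral zero,
$$J_2(\mathbf z)^2\le\int_0^1\|\dot{\mathbf z}\|_2^2=\|\mathbf v\|_2^2+\int_0^1\|\dot{\mathbf z}-\dot{\mathbf x}\|_2^2\le(1+\epsilon^2)\|\mathbf v\|_2^2 .$$
Now concatenate the segments. ∎

Theorem V.1 also covers point-to-point motion among obstacles with $R$-separated starts and goals. Let each robot independently find a polygonal path of length $v_i$ with clearance greater than $\epsilon RN^{1/d}$, and traverse it at constant speed. The theorem gives a $c\epsilon^\gamma R$-separated, obstacle-free motion with $J_p\le(1+\epsilon)\|\mathbf v\|_p$ for all $p\ge2$.

### B. Arbitrary Plans

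The main result requires separation only at the start. The robots may change their speeds arbitrarily and may coincide for long periods.

**Theorem V.3 (Low density suffices).** *Let $\mathbf x$ be a $(\delta,R)$-sparse plan with $R$-separated start. There is a $c\epsilon^\gamma R$-separated plan $\mathbf z$ that $\delta$-shadows $\mathbf x$ and satisfies, for all $p\in[1,\infty]$ simultaneously,*
$$J_p(\mathbf z^{\rm pre})\le J_p(\mathbf x^{\rm pre})+\epsilon J_p(\mathbf x),\qquad J_p(\mathbf z^{\rm suf})\le J_p(\mathbf x^{\rm suf})+\epsilon J_p(\mathbf x).$$
*If $\mathbf x$ is $\delta$-robust, then $\mathbf z$ is feasible.*

The proof is in Appendix C. The rate of each clock is the robot's own speed plus a weighted average of the speeds around it. Two short connecting motions restore the start and close the suffix cycle.

Let $J^*_\delta$ be the infimum of $J$ over $\delta$-robust plans, with no constraint between robots. Let $J^*_{\rm col}(\rho)$ be the infimum over feasible $\rho$-separated plans.

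**Corollary V.4 (Reduction to point robots).** *Let $0<w<1$, put $\bar w=\min\{w,1-w\}$, and let $\mathbf x^0$ be $R_0$-separated. For every task and every workspace,*
$$\rho\le c(\epsilon\bar w)^\gamma\min\{R_0,\ \delta N^{-1/d}\}\quad\Longrightarrow\quad J_0^*\le J^*_{\rm col}(\rho)\le(1+\epsilon)J^*_\delta .$$

*Proof.* The first inequality holds because every feasible plan is $0$-robust. For the second, put $R=\min\{R_0,\delta N^{-1/d}\}$. Then every plan is $(\delta,R)$-sparse. Apply Theorem V.3 with $\epsilon\bar w$ in place of $\epsilon$, and use $\bar wJ_2(\mathbf x)\le J(\mathbf x)$. ∎

### C. Complexity

**Proposition V.5.** *Fix $d$, and count real arithmetic and square roots at unit cost. The paths of Theorems V.1 and V.3 can be computed in expected time polynomial in $N$, $1/\epsilon$, the number of linear pieces of $\mathbf x$, and $\Lambda/R$. Here $\Lambda=\|\mathbf v\|_\infty$ in Theorem V.1, and $\Lambda$ is the largest individual path length in Theorem V.3.*

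The proof is in Appendix D. The proposition bounds the time to repair a given plan, not the time to find that plan.

## VI. Lower Bounds and Comparison with Stop-and-Resume Policies

### A. Necessity of the Assumptions

Suppose that a $\rho$-separated plan $\delta$-shadows $\mathbf x$, where $\delta\ge\rho$. A ball of radius $2\delta$ contains at most $(1+4\delta/\rho)^d$ points that are $\rho$-separated. Hence $\mathbf x$ is $(\delta,\rho/5)$-sparse, and its start is $\rho$-separated. Theorem V.3 with $\epsilon=1$ therefore characterizes the plans that can be shadowed without collisions, up to a constant factor in $\rho$.

The same packing bound applies to a task that gathers all robots in a ball of radius $2\delta$. It shows that the order $\delta N^{-1/d}$ in Corollary V.4 cannot be improved.

Next, let two robots at distance $R$ exchange places. Their relative position starts at a vector $q$ with $|q|=R$ and ends at $-q$. It must cross the hyperplane $q^\perp$ at distance at least $\rho$ from the origin. The joint Euclidean length is thus at least $\sqrt{2(R^2+\rho^2)}$, compared with $\sqrt2R$ for the straight segment. So the factor $\sqrt{1+\epsilon^2}$ in Corollary V.2 requires $\rho\le\epsilon R$.

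### B. Stop-and-Resume Policies

**Proposition VI.1.** *Let $N\ge2$ and $0<\rho\le R/2$. There are $R$-separated configurations $\mathbf x,\mathbf x'$ with the following two properties.*

1. *Some $\rho$-separated path from $\mathbf x$ to $\mathbf x'$ keeps every robot $i$ on the segment $[x_i,x_i']$.*
2. *Every such path $\mathbf z$ has $J_2(\mathbf z)\ge c(\rho/R)\sqrt{\log N}\,\|\mathbf x'-\mathbf x\|_2$.*

*Proof.* Let $\ell=CRN^{1/d}$ with $C$ large. Choose $2R$-separated points $x_i$ with $\ell\le|x_i|\le2\ell$ and first coordinate at least $\ell/2$. Put $\hat x_i=x_i/|x_i|$ and $x_i'=x_i-3\ell\hat x_i$. Every segment passes through the origin, and $|x_i'|=3\ell-|x_i|$. The identity
$$|x_i-x_j|^2=(|x_i|-|x_j|)^2+|x_i||x_j|\,|\hat x_i-\hat x_j|^2,$$
and its analogue for $\mathbf x'$, show that $\mathbf x'$ is $R$-separated.

Move the robots one at a time in order of nondecreasing $|x_i|$. When $i$ moves, each waiting robot $j$ has $|x_j|\ge|x_i|$, and each robot that has arrived has $|x_j'|\ge|x_i'|$. If $|q'|\ge|q|$ and $\lambda\in[0,1]$, then $|q'-\lambda q|$ is at least both $(1-\lambda)|q|$ and $|q'-q|-(1-\lambda)|q|$. It is therefore at least $|q'-q|/2$. This handles robots on the same side of the origin, and the first coordinate handles the others. Property 1 follows.

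For property 2, let $r_i$ be the signed coordinate of robot $i$ along its segment, measured from the origin in the direction of travel. Define
$$\Phi=\sum_i\operatorname{sgn}(r_i)\log(1+|r_i|/\rho).$$
Along the path, $\Phi$ increases by at least $2N\log(\ell/\rho)\ge(2/d)N\log N$. By packing, the robot that is $k$-th closest to the origin has $|r_i|+\rho\ge k^{1/d}\rho/2$. Hence
$$\|\nabla\Phi\|_2^2\le4\rho^{-2}\sum_{k=1}^Nk^{-2/d}\le C\rho^{-2}N^{1-2/d}\log N .$$
It follows that $J_2(\mathbf z)\ge c\rho N^{1/2+1/d}\sqrt{\log N}$. Finally, $\|\mathbf x'-\mathbf x\|_2=3\ell\sqrt N$. ∎

## VII. Conclusion

For holonomic balls with a separated start, a robust plan can be made collision-free at nearly its original cost whenever it is sparse at the scale of its robustness margin. Separation at the waypoints also suffices. Neither guarantee deteriorates with the number of robots.

The constants have not been optimized, and the plans assume synchronous execution without acceleration limits. The best exponent of $\epsilon$ remains open. In Corollary V.2 it lies between $1$ and $2d/(d-1)$.

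## Appendix A. Proofs of Lemmas IV.1 and IV.2

We first record an estimate that is used throughout. Let $h\in H_i$ satisfy $h(n)\ge1/2$. The vector $U_h$ takes at least $a_h^d$ values. Once all other variables are fixed, at most $2^d$ of these values place the position of $(i,n)$ in a given cell $Q$. Hence
$$\mathbb P\big(\text{the position of }(i,n)\text{ is in }Q\ \big|\ \text{all variables except }U_h\big)\le(2/a_h)^d. \tag{2}$$

*Proof of Lemma IV.1.* We fix the variables from the highest level down to level $0$. Each level has two stages, one for even $k$ and one for odd $k$. For each robot and each integer $n$, at most one hat of a given stage is positive at $n$.

Consider a stage of level $m$. Suppose that all expected loads, conditioned on the earlier stages, are at most $X$. Now condition also on the values $\xi_h$ of the current stage. The expected load of a bin $\alpha$ then has the form
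$$b_\alpha+\sum_hg_{\alpha,h}(\xi_h).$$
For $h\in H_i$, the term $g_{\alpha,h}$ is the contribution of the steps $(i,n)$ with $h(n)>0$. The constant $b_\alpha\ge0$ is the contribution of all other steps.

A hat of level $m$ is positive at fewer than $2^{m+1}$ integers, and a step enters at most one bin. Thus $\sum_\alpha g_{\alpha,h}(\xi)\le2^{m+1}$.

If $m\ge1$, the variables of level $m-1$ are still random. By (H1), (H2), (2) and $d\ge2$,
$$g_{\alpha,h}(\xi)\le2^{m+1}\Big(\frac{2}{\kappa2^{3(m-1)/4}}\Big)^d\le\beta_m,\qquad\text{where }\beta_m=C\kappa^{-d}2^{-m/2}$$
and $C\ge1$. The bound $g_{\alpha,h}\le\beta_m$ also holds for $m=0$, because then $g_{\alpha,h}\le1$.

Divide all terms by $\beta_m$. Split each constant $b_\alpha/\beta_m$ into terms of size at most $1$, and treat each such term as a deterministic variable that affects only $\alpha$. Theorem II.1 now applies with $D=4^{m+1}$ and $M=X/\beta_m+\log D$. After the stage, all conditional expected loads are at most
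$$X'=X+C\sqrt{X\beta_m(m+1)}+C\beta_m(m+1).$$
In particular, $\sqrt{X'}\le\sqrt X+C\sqrt{\beta_m(m+1)}$.

Initially $X=\mu$, and $\sum_{m\ge0}\sqrt{\beta_m(m+1)}\le C\kappa^{-d/2}$. After the last stage no randomness remains, so every load is at most $(\sqrt\mu+C\kappa^{-d/2})^2$. ∎

*Proof of Lemma IV.2.* Let $\rho=c(\kappa^d/\Delta)^{1/(d-1)}\le\kappa$, with $c$ to be chosen, and let
$$G=\rho\mathbb Z^d\cap[-\kappa/\sqrt d,\ \kappa/\sqrt d]^d .$$
Then $|G|\ge(\kappa/(\rho\sqrt d))^d$ and $|G-G|\le2^d|G|$. We choose the values $u_i(n)\in G$ one robot at a time.

Suppose that all robots before $i$ have been treated, and fix a step $(i,n)$. Call $(u,u')\in G^2$ *bad* if setting $u_i(n)=u$ and $u_i(n+1)=u'$ brings $z_i$ closer than $\rho$ to an earlier robot during this step. Since $1-2\kappa\ge\rho$, only steps that meet $(i,n)$ can make a pair bad.

Fix one such step, of a robot $j$, and fix the difference $e=u'-u$. If this step makes the pair bad, then $u$ is within distance $\rho$ of the curve
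$$t\mapsto z_j(t)-y_i(t)-(s_i(t)-n)e,$$
where $t$ ranges over the intersection of the two steps. The curve has length at most $(2+2\kappa)+2+2\kappa\le5$. Its $\rho$-neighborhood therefore contains at most $C/\rho$ points of $G$. The number of bad pairs is at most $C\Delta|G|/\rho$, which is at most $|G|^2/4$ when $c$ is small.

Let $S_0=G$. Let $S_{n+1}$ consist of the points $u'$ for which some pair $(u,u')$ with $u\in S_n$ is not bad for the step $(i,n)$. Every pair in $S_n\times(G\setminus S_{n+1})$ is bad. So $|S_n|\ge|G|/2$ implies $|S_{n+1}|\ge|G|/2$. Tracing back from the last set gives a sequence $u_i(n)$ with no bad pair.

Before treating the next robot, reset $u_i(n)$ to $0$ whenever neither adjacent step meets a step of an earlier robot. Such steps have no bad pairs, so this is safe. We obtain separation on $[0,T)$, and at $T$ by continuity. ∎

## Appendix B. Proof of Theorem V.1

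Rescale space so that $R=10$. For a nonnegative vector $f\in\mathbb R^N$, define
$$(\mathcal Mf)_i=\frac1N\sum_jf_j+\sum_{e\in\{0,1\}}\ \sup_{r\ge1}\ r^{-d}\!\!\sum_{j:\,|x_j(e)-x_i(e)|\le r}\!\!f_j .$$
This operator is monotone and sublinear.

For fixed $e$, the unit balls around the points $x_j(e)$ are disjoint. Consider the function that equals $f_j$ on the $j$-th ball and vanishes elsewhere. At every point of the $i$-th ball, its Hardy–Littlewood maximal function is at least $c$ times the supremum above. The maximal theorem therefore gives a constant $B=B(d)$ with
$$\|\mathcal Mf\|_q\le B\|f\|_q,\qquad 4/3\le q\le\infty. \tag{3}$$

We first prove a statement for given clock rates, and then construct the rates.

**Proposition B.1.** *There is $\kappa_0=\kappa_0(d)>0$ with the following property. Let $\mathbf x$ be a path on $[0,1]$ with $10$-separated endpoints. Let each $L_i$ be zero or an integer power of $2$, with $|\dot x_i|\le L_i$, and suppose that*
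$$\big(\mathcal M(L^{3/2})\big)_i\le6B\,L_i^{3/2}\qquad\text{whenever }L_i>0. \tag{4}$$
*Then for $0<\kappa\le\kappa_0$ there is a $c\kappa^\gamma$-separated path $\mathbf z$ with the same endpoints such that*
$$|\dot z_i-\dot x_i|\le C\kappa L_i,\qquad |z_i-x_i|\le C\kappa N^{1/d}.$$

*Proof.* Use the clocks $s_i(t)=L_it$. Call robot $i$ *slow* if $L_i<1$. Slow robots have no hats and are not counted in bins. The steps of every other robot $i$ are the dyadic subintervals of $[0,1)$ of length $1/L_i$.

*1) Construction of the hats.* Put $m^*=\lfloor\log_2N^{1/d}\rfloor$ and $\sigma_i(s)=\min\{s,L_i-s\}$. Let $H_i$ contain the hats $h_{m,k}$ with
$$0\le m\le m^*,\qquad 2\le k\le2^{-m}L_i-2 .$$
Call such a hat *large* if $m=m^*$ or $\min\{k,2^{-m}L_i-k\}\le4$. Large hats have amplitude $\kappa2^m$, and the others have amplitude $\kappa2^{3m/4}$. So (H1) holds.

If a hat of level $m\ge1$ is positive at $s$, then $\sigma_i(s)>2^m$. The hat of level $m-1$ with peak nearest to $s$ then belongs to $H_i$. This gives (H2).

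A large hat of level $m<m^*$ is positive only where $2^m<\sigma_i(s)<5\cdot2^m$. So at any $s$, large hats of at most four levels are positive. At most two hats of each level are positive. Therefore, for all values of the variables,
$$|o_i'|\le2\sqrt d\,\kappa\Big(4+\sum_{m\ge0}2^{-m/4}\Big)\le C\kappa,\qquad|o_i|\le C\kappa2^{m^*}. \tag{5}$$
Also $o_i(0)=o_i(L_i)=0$, so $\mathbf y$ has the same endpoints as $\mathbf x$. For small $\kappa_0$ we have $|\dot y_i|\le2L_i$.

We claim that for every step $(i,n)$ and every cell $Q$,
$$\mathbb P\big(\text{the position of }(i,n)\text{ is in }Q\big)\le C\kappa^{-d}\big((1+\sigma_i(n))^{-d}+N^{-1}\big). \tag{6}$$
This is trivial if $\sigma_i(n)<2$. Otherwise let $m=\min\{m^*,\lfloor\log_2\sigma_i(n)\rfloor-1\}$. Since $\sigma_i(n)\ge2\cdot2^m$, the hat of level $m$ with peak nearest to $n$ belongs to $H_i$. It is large, because either $m=m^*$ or $\sigma_i(n)<4\cdot2^m$. Now (2) gives (6).

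*2) Construction of the bins.* For a cell $Q$, consider the steps of non-slow robots whose position lies in $Q$ with positive probability. These are dyadic intervals, so the distinct maximal ones are disjoint. Create one bin $(Q,I)$ for each maximal interval $I$. A step positioned in $Q$ is assigned to the bin whose interval contains it.

Fix a bin $(Q,I)$, where $I$ is a step $(i,n)$ that can be positioned in $Q$. Only robots $j$ with $L_j=\lambda L_i$, $\lambda\in\{1,2,4,\dots\}$, can contribute to this bin. For a given $\lambda$, their steps inside $I$ begin at one of $\lambda$ times.

Fix $\lambda$ and one such time $t$, and put $\sigma=\lambda L_i\min\{t,1-t\}$. Let $e=0$ if $t\le1/2$, and $e=1$ otherwise. If the step of $j$ beginning at $t$ can be positioned in $Q$, the speed bound puts $x_j(e)$ within distance $2\sigma$ of $Q$.

Similarly, $x_i(e)$ is within distance $2\sigma+2$ of $Q$. Indeed, $n\le\sigma$ when $e=0$, and $L_i-n\le\sigma+1$ when $e=1$. Therefore
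$$|x_j(e)-x_i(e)|\le4\sigma+2+\sqrt d .$$
By (4), the number of such robots $j$ is at most $C\lambda^{-3/2}\min\{(1+\sigma)^d,N\}$. By (6), their steps beginning at $t$ contribute at most $C\kappa^{-d}\lambda^{-3/2}$ to the expected load. Summing over $t$ and $\lambda$ bounds the expected load by
$$C\kappa^{-d}\sum_{\lambda\in\{1,2,4,\dots\}}\lambda^{-1/2}\le C\kappa^{-d}.$$
By Lemma IV.1, we can fix the variables so that every load is at most $C\kappa^{-d}$.

*3) Separation.* Order the robots by nondecreasing $L_i$. During the first step of robot $i$, both $i$ and all earlier robots are within distance $2$ of their starts. So this step meets no step of an earlier robot. The same holds for the last step, using the end configuration. In particular, it holds for the single step of a slow robot.

Now let $(i,n)$ be a step of a non-slow robot. A slow robot that it meets starts within distance $4$ of its position, so there is at most one such robot. If $(i,n)$ meets a step of an earlier non-slow robot, that step contains $(i,n)$ as an interval. It therefore lies in a bin $(Q,I)$ such that $Q$ is within distance $5$ of the position of $(i,n)$ and $I$ contains $(i,n)$. There are at most $C$ such cells, and each has at most one such bin.

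Lemma IV.2 thus applies with $\Delta=C\kappa^{-d}$. The corrections vanish at both endpoints and have slope at most $2\kappa$. Together with (5), this proves the proposition. ∎

*Proof of Theorem V.1.* We may assume $\mathbf v\ne0$. Put $f_i=v_i^{3/2}$ and $K=\lceil\log_2N\rceil$, and define
$$W=\sum_{k=0}^K(2B)^{-k}\mathcal M^kf+2^{-K}\|f\|_\infty\mathbf 1 .$$
Then $W>0$ and $W\ge f$. By (3), $\|W\|_q\le3\|f\|_q$ for $4/3\le q\le\infty$. Sublinearity, together with (3) for $q=\infty$, gives
$$\mathcal MW\le2B\sum_{k=1}^K(2B)^{-k}\mathcal M^kf+2B\,2^{-K}\|f\|_\infty\mathbf 1\le2B\,W .$$

Let $L_i$ be the least integer power of $2$ that is at least $W_i^{2/3}$. Then $L_i\ge v_i$ and $W\le L^{3/2}\le2^{3/2}W$, so (4) holds. Taking $q=2p/3$ gives
$$\|L\|_p\le2\cdot3^{2/3}\|\mathbf v\|_p\le5\|\mathbf v\|_p,\qquad2\le p\le\infty .$$
Apply Proposition B.1 with $\kappa$ a sufficiently small multiple of $\epsilon$. This gives the separation, the velocity bound and the deviation bound $\epsilon RN^{1/d}$. Integrating the velocity bound for $p=\infty$ gives the deviation bound $\epsilon\|\mathbf v\|_\infty$. ∎

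## Appendix C. Proof of Theorem V.3

Rescale space so that $R=10$. Sparsity, applied to a ball centered at a robot, implies $\delta\ge10$.

*1) Freezing robots with short excursions.* Call a robot *active* if at some time it is farther than $\delta$ from its start. Let $\mathcal A$ be the set of active robots. Every other robot is *frozen*: it stays at its start throughout, has clock zero and no hats, and is not counted in bins. Freezing respects $\delta$-shadowing and increases no speed.

If $\mathcal A$ is empty, the constant plan proves the theorem. Otherwise, Minkowski's inequality gives
$$J_p(\mathbf x)\ge\delta|\mathcal A|^{1/p}. \tag{7}$$

*2) Construction of the clocks.* Subdivide $[0,2]$ into intervals on which $\mathbf x$ is linear and each robot moves at most distance $1$. Let $\bar{\mathbf x}(t)$ be the configuration at the start of the interval containing $t$. Define
$$\psi(q)=\delta^{-d}(1+|q|/\delta)^{-d-1},\qquad F(q,t)=\sum_{j\in\mathcal A}\psi(q-\bar x_j(t))\,|\dot x_j(t)| .$$
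For $i\in\mathcal A$, define the clock by
$$\dot s_i(t)=|\dot x_i(t)|+F(\bar x_i(t),t).$$

By sparsity, a ball of radius $r\ge\delta$ contains at most $Cr^d$ robots. Summing over dyadic shells gives $\sum_j\psi(q-\bar x_j(t))\le C$ for every $q$. The symmetric matrix with entries $\psi(\bar x_i-\bar x_j)$ thus has bounded row and column sums. Consequently,
$$\|\dot{\mathbf s}(t)\|_p\le C\|\dot{\mathbf x}(t)\|_p,\qquad1\le p\le\infty. \tag{8}$$

Let $\mathcal A(q,t)$ be the set of active robots with $|x_i(t)-q|\le d\delta$. It has at most $C\delta^d$ elements. For each of them, $\psi(q-\bar x_i(t))\ge c\delta^{-d}$. Also, for all $q,q'$,
$$F(q,t)\le(1+|q-q'|/\delta)^{d+1}F(q',t).$$
These facts imply
$$F(q,t)\le C\dot s_i(t)\quad\text{for }i\in\mathcal A(q,t),\qquad \sum_{i\in\mathcal A(q,t)}\dot s_i(t)\le C\delta^dF(q,t). \tag{9}$$

*3) Construction of the hats.* Put $m^*=\lfloor\log_2\delta\rfloor$. Give each active robot $i$ all hats $h_{m,k}$ with $0\le m\le m^*$ and $0\le k\le\lceil2^{-m}s_i(2)\rceil$. Use amplitude $\kappa2^{m^*}$ at level $m^*$, and amplitude $\kappa2^{3m/4}$ at lower levels. Then (H1) and (H2) hold.

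For small $\kappa$ and all values of the variables,
$$|o_i'|\le C\kappa\le1,\qquad|o_i|\le C\kappa\delta\le\delta/10. \tag{10}$$
In particular, $|\dot y_i|\le2\dot s_i$. By (2), applied at level $m^*$, a step of an active robot is positioned in a given cell with probability at most $C(\kappa\delta)^{-d}$.

*4) Construction of the bins.* For a cell $Q$ with center $q$, put
$$\tau_Q(t)=\int_0^tF(q,t')\,dt' .$$
A step of an active robot that begins at time $t$ and is positioned in $Q$ is assigned to the bin $(Q,\lfloor\tau_Q(t)\rfloor)$.

Call a step of an active robot $i$ *near $Q$* if, for some values of the variables, its position is within distance $5$ of $Q$. Throughout such a step,
$$|x_i(t)-q|\le1+\delta/10+5+\sqrt d/2\le d\delta,$$
so $i\in\mathcal A(q,t)$. By the first inequality in (9), there is a constant $C_1=C_1(d)$ such that
$$\tau_Q\text{ increases by at most }C_1\text{ during any step near }Q. \tag{11}$$

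We now count the steps that can enter a bin $(Q,k)$. They are all near $Q$. By (11), they lie in the time interval on which $k\le\tau_Q\le k+1+C_1$. By the second inequality in (9), their clock increments sum to at most $C\delta^d$.

Each of these steps has clock increment $1$, unless it is the last step of its robot. If it is the last step, that robot belongs to $\mathcal A(q,2)$, and there are at most $C\delta^d$ such robots. So at most $C\delta^d$ steps can enter the bin.

The expected load is therefore at most $C\delta^d(\kappa\delta)^{-d}=C\kappa^{-d}$. By Lemma IV.1, we can fix the variables so that every load is at most $C\kappa^{-d}$.

*5) Separation.* Put the frozen robots first, and order the active robots arbitrarily. Steps of frozen robots do not meet each other, so these robots receive no correction. A step of an active robot meets at most one frozen robot, since the latter must be within distance $3$ of its position.

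Suppose that a step $(i,n)$ of an active robot meets a step of another active robot that is positioned in $Q$. Then $Q$ is one of at most $C$ cells, and both steps are near $Q$. The two steps share a time. By (11), the values of $\tau_Q$ at their left endpoints differ by at most $C_1$. So the second step lies in one of at most $C$ bins determined by $(i,n)$.

Lemma IV.2 applies with $\Delta=C\kappa^{-d}$. It gives a $\rho_1$-separated path $\tilde{\mathbf z}$ on $[0,2]$, where $\rho_1=c\kappa^\gamma\le1$. By (10), every active robot satisfies
$$|\tilde z_i-x_i|\le C\kappa\delta,\qquad|\dot{\tilde z}_i-\dot x_i|\le C\kappa\dot s_i .$$
By (8), for all $p\in[1,\infty]$,
$$\|\dot{\tilde{\mathbf z}}(t)\|_p\le(1+C\kappa)\|\dot{\mathbf x}(t)\|_p. \tag{12}$$

*6) Restoring the start and closing the suffix.* It remains to connect $\mathbf x^0$ to $\tilde{\mathbf z}(0)$, and $\tilde{\mathbf z}(2)$ to $\tilde{\mathbf z}(1)$. In each case, both configurations are $\rho_1$-separated and agree on the frozen robots. Each active robot is displaced by at most $C\kappa\delta$. For the second connection this uses $\mathbf x(1)=\mathbf x(2)$.

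If the two configurations differ, rescale space so that $\rho_1$ becomes $10$, and take the straight segment between them. Let $V$ be the least integer power of $2$ that bounds all rescaled displacements. Set $L_i=V$ for active robots and $L_i=0$ for frozen ones. Condition (4) follows from (3) with $q=\infty$.

Apply Proposition B.1 with the fixed parameter $\kappa_0$, and scale back. We obtain a $c\rho_1$-separated connection in which the frozen robots stay still and each active robot has speed at most $C\kappa\delta$ for one unit of time. By (7), its $p$-length is at most
$$C\kappa\delta|\mathcal A|^{1/p}\le C\kappa J_p(\mathbf x). \tag{13}$$

Let $\mathbf z^{\rm pre}$ be the first connection followed by $\tilde{\mathbf z}|_{[0,1]}$. Let $\mathbf z^{\rm suf}$ be $\tilde{\mathbf z}|_{[1,2]}$ followed by the second connection. After reparametrization, these form a $c\kappa^\gamma$-separated plan $\mathbf z$.

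Take the map $\theta$ of Definition III.2 to equal $0$ on the first connection, $2$ on the second, and the original time parameter in between. Then every active robot stays within $C\kappa\delta$ of its reference position, and every frozen robot stays within $\delta$. Finally, choose $\kappa$ to be a sufficiently small multiple of $\epsilon$. Then $\mathbf z$ $\delta$-shadows $\mathbf x$, and (12) and (13) give both length bounds. ∎

## Appendix D. Proof of Proposition V.5

In this appendix, "polynomial" refers to the parameters listed in the proposition.

In Appendix B, each supremum in $\mathcal M$ needs to be checked at no more than $N$ radii, and $\mathcal M$ is applied $O(\log N)$ times. Slow robots are left unchanged, so their exact rates are not needed. The other rates satisfy $L_i\le C\Lambda/R$, and $2^{m^*}\le N^{1/d}$.

In Appendix C, the existence of an active robot implies $\delta\le\Lambda$, so $2^{m^*}\le C\Lambda/R$. By (8), every clock ends at a value at most $CN\Lambda/R$. The two connections involve a rescaling by a factor polynomial in $1/\epsilon$.

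In all cases, the numbers of steps, hats, values of a variable, reachable cells and bins are therefore polynomial.

At an integer clock value, an offset is a sum of at most $2(m^*+1)$ independent vectors. All partial sums lie in $2^{-m^*}\mathbb Z^d$, within distance $C2^{m^*}$ of the origin. The conditional probabilities in Lemma IV.1 can thus be computed exactly, by convolution, in polynomial time. Each of the $2(m^*+1)$ stages calls the algorithm of Theorem II.1 on an instance of polynomial size.

In Lemma IV.2, the size of $G$ is polynomial in $1/\epsilon$. Testing whether a pair is bad amounts to minimizing polynomially many quadratic functions of time on intervals. The sets $S_n$, and then the corrections, are computed by one forward and one backward pass for each robot. ∎
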